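# From Bartlett's Decomposition to State Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising-based approximate message passing (D-AMP) recovers a signal from random linear measurements by calling a denoiser repeatedly. Its theory, due to Metzler, Maleki, and Baraniuk, rests on one claim: the denoiser always receives the signal plus white Gaussian noise, so that a scalar recursion predicts the error. We give a short proof of this claim. On the few directions that the algorithm visits, a Gaussian matrix acts as an isometry plus a thin Gaussian matrix. The Onsager correction then cancels in two lines, with no covariances between iterations and no non-degeneracy condition. A separate comparison argument extends the result to sub-Gaussian matrices, again for arbitrary Lipschitz denoisers.

## I. Introduction

### A. Compressed sensing with denoisers

Let $y=\mathbf Ax_o+w$, where $x_o\in\mathbb R^n$ is a fixed signal, $\mathbf A$ is a random $m\times n$ matrix, and $w\sim N(0,\sigma_w^2I)$. Put $\delta=m/n$. Given denoisers $D_\sigma:\mathbb R^n\to\mathbb R^n$, D-AMP [1] starts from $x^0=0$, $\hat z^0=y$ and iterates

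$$
\begin{aligned}
r^t&=x^t+\mathbf A^*\hat z^t, & \hat\sigma_t&=\|\hat z^t\|/\sqrt m,\\
x^{t+1}&=D_{\hat\sigma_t}(r^t), & \hat z^{t+1}&=y-\mathbf Ax^{t+1}+\hat b_t\hat z^t .
\end{aligned}\tag{1}
$$

The Onsager coefficient $\hat b_t$ is $\operatorname{div}D_{\hat\sigma_t}(r^t)/m$ or a Monte Carlo estimate of it. The *state evolution* starts from $\theta_0=\|x_o\|^2/n$ and sets

$$
\sigma_t^2=\frac{\theta_t}{\delta}+\sigma_w^2,\qquad
\theta_{t+1}=\frac1n\mathbb E\|D_{\sigma_t}(x_o+\sigma_t\epsilon)-x_o\|^2,\qquad \epsilon\sim N(0,I).\tag{2}
$$

The central result of [1], its Finding 1, is that $\theta_t$ predicts $\|x^t-x_o\|^2/n$ for Lipschitz denoisers and Gaussian or sub-Gaussian matrices. It is supported there by simulation, and the recovery guarantees of [1] are deduced from it. The Gaussian case was later proved by Berthier, Montanari, and Nguyen [2].

### B. Main contributions

Our proof starts from the fact that the residual update in (1) is linear. Once $w$ is treated as one more column of $\mathbf A$, the estimates depend on $\mathbf A$ only through $\mathbf A^*\mathbf A$. For Gaussian $\mathbf A$, Bartlett's decomposition of this Wishart matrix gives

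$$
\mathbf A^*\mathbf Q=\mathbf U+\mathbf H+o(1).
$$

Here $\mathbf U$ is an orthonormal basis for the errors, $\mathbf Q$ is one for the residuals, and $\mathbf H$ is a Gaussian matrix with a bounded number of columns. When we substitute this into (1), Stein's identity removes $\mathbf H$ from the residual, and then $\mathbf U$ drops out of the input to the denoiser. What is left is Gaussian.

Section III-D contains this whole argument: two short lemmas and one induction. The remainder of the paper covers the other features of the statement in [1], namely the estimated noise level, the two ways of computing $\hat b_t$, and sub-Gaussian matrices. To our knowledge, the sub-Gaussian case was not previously known for general Lipschitz denoisers.

Finding 1 needs one qualification. When the divergence is evaluated exactly, we require it to have some continuity, as does [2]. Example 3 shows that the finding is false without such a condition. The Monte Carlo version needs no condition on the divergence.

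### C. Related work

*1) Proofs of state evolution.* State evolution was proposed in [3] and proved for separable denoisers by Bayati and Montanari [4], using Bolthausen's conditioning method [5]. The non-separable proof in [2] reduces to a symmetric matrix and analyzes an auxiliary long-memory iteration. It perturbs the nonlinearities to make the Gram matrices of the iterates invertible, and then removes the perturbation.

The simplest non-separable proof we know is that of Reeves [6]. It couples a symmetric iteration to a Gaussian process built from the Cholesky factor of the covariance across iterations. It assumes that this covariance is positive definite and compares it with an empirical Gram matrix. Rectangular matrices require a further reduction. Our argument has no comparison process, covariance matrix, matrix inverse, or symmetrization. In exchange, [2] and [6] cover more general iterations and joint laws across time, and [6] gives finite-sample bounds.

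Closest in technique are Li and Wei [7], [8], who expand the iterates in independent Gaussian vectors with random coefficients; see also Lu [9]. We borrow this viewpoint, together with the completion of projected Gaussian vectors and the use of a net for the coefficients. For regression, [8] uses two Gaussian families and two coupled remainders, which are bounded for separable nonlinearities. We need one family, and our only remainder is explicit.

*2) Wishart matrices.* Lemma 1 is an adaptive form of Bartlett's decomposition [10]. Such decompositions are used for query lower bounds by Braverman, Hazan, Simchowitz, and Woodworth [11] and, in the rectangular case, in [12]. Our contribution is to apply one to state evolution.

*3) Universality.* Separable iterations with non-Gaussian matrices are treated in [13], [14]. Lovig, Wang, and Fan [15] treat non-separable functions that admit certain polynomial approximations. They also show that, in general, the distribution of the entries of the residual is not universal. This is consistent with our result, which involves the residual only through its norm. Our comparison follows the idea, used by Dembo, Lubetzky, and Zeitouni [16] for Langevin dynamics, of applying Lindeberg's method to the likelihood of a noisy trajectory. It also uses a leave-one-out bound in the spirit of [17].

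### D. Structure of the paper

Section II rewrites D-AMP in terms of its errors. Section III states the theorem and gives the main argument. Section IV handles the estimated coefficients, and Section V recovers the fixed point results of [1]. The extension to sub-Gaussian matrices is in the Appendix.

## II. D-AMP as a Recursion on Errors

Write $w=\sigma_w\sqrt m\,g$ with $g\sim N(0,I/m)$, and set $N=n+1$. With $\bar{\mathbf A}=[\mathbf A,\ g]$ and $\hat e^t=(x^t-x_o,\,-\sigma_w\sqrt m)\in\mathbb R^N$, we have

$$
y-\mathbf Ax^t=-\bar{\mathbf A}\hat e^t .
$$

The *effective noise* $r^t-x_o$ consists of the first $n$ coordinates of $\hat e^t+\bar{\mathbf A}^*\hat z^t$. For $v\in\mathbb R^N$ define

$$
f_t(v)=\big(D_{\sigma_t}(x_o+v_{1:n})-x_o,\ -\sigma_w\sqrt m\big),
$$

and let

$$
b_t=\frac1m\mathbb E\operatorname{div}f_t(\sigma_t\epsilon)=\frac1m\mathbb E\operatorname{div}D_{\sigma_t}(x_o+\sigma_t\epsilon).
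$$

Replacing $\hat\sigma_t$ and $\hat b_t$ in (1) by $\sigma_t$ and $b_t$ gives the recursion

$$
z^t=-\mathbf Ae^t+b_{t-1}z^{t-1},\qquad v^t=e^t+\mathbf A^*z^t,\qquad e^{t+1}=f_t(v^t),\tag{3}
$$

with $e^0=\hat e^0$, $z^{-1}=0$, and $b_{-1}=0$. Whenever we discuss (3), we write $\mathbf A$ for the $m\times N$ matrix $\bar{\mathbf A}$. The state evolution (2) becomes

$$
m\sigma_0^2=\|e^0\|^2,\qquad m\sigma_{t+1}^2=\mathbb E\|f_t(\sigma_t\epsilon)\|^2.\tag{4}
$$

## III. Theoretical Analysis

### A. Notation

We let $n\to\infty$ with $\sigma_w$ and the number of iterations $T$ fixed, and with $\delta$ bounded away from $0$ and $\infty$. Signals, denoisers, and test functions may depend on $n$, and $\theta_t$ need not converge. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For vectors or scalars,

$$
X\approx Y\quad\text{means}\quad \|X-Y\|/\sqrt n\to0\ \text{ in probability}.
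$$

We use two facts about a standard Gaussian vector $\epsilon$. Poincaré's inequality states that $\operatorname{Var}\varphi(\epsilon)\le\mathbb E\|\nabla\varphi(\epsilon)\|^2$ for locally Lipschitz $\varphi$ [18]. Stein's identity, which is integration by parts, states that $\mathbb E\langle\epsilon,f(\epsilon)\rangle=\mathbb E\operatorname{div}f(\epsilon)$ for Lipschitz $f$.

**Definition 1.** Let $\sigma=O(1)$. A random vector $v$ is *$\sigma$-white* if $\varphi(v)\approx\mathbb E\varphi(\sigma\epsilon)$ for every deterministic sequence of real 1-Lipschitz functions $\varphi$.

Whiteness is preserved by $\approx$. If $v$ is $\sigma$-white and $f$ is $O(1)$-Lipschitz, then

$$
\|f(v)\|\approx\big(\mathbb E\|f(\sigma\epsilon)\|^2\big)^{1/2},\tag{5}
$$

because $\|f(\sigma\epsilon)\|$ has bounded variance by Poincaré's inequality.

### B. Measurement and denoiser properties

The constant $L$ and the function $\omega$ below do not depend on $n$.

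- **(A1)** The entries of $\mathbf A$ are independent of each other and of $w$. They have mean $0$ and variance $1/m$, and $\mathbb E\exp(m\mathbf A_{ij}^2/L^2)\le2$.
- **(A2)** Each $D_\sigma$, $\sigma\ge0$, is $L$-Lipschitz. Also $\|x_o\|\le L\sqrt n$ and $\|D_\sigma(0)\|\le L(1+\sigma)\sqrt n$.
- **(A3)** $\|D_\sigma(x)-D_\tau(x)\|\le\omega(|\sigma-\tau|)(\sqrt n+\|x\|)$, where $\omega(s)\to0$ as $s\to0$.

Condition (A3) is needed only because the algorithm estimates its noise level. The family of denoisers may change with $t$.

Under (A1), every moment of $\|\mathbf A\|$ is bounded [19, Theorem 4.4.5]. Under (A2), the numbers $\sigma_t$ and $b_t$ are bounded, $f_t$ is $L$-Lipschitz, and $\|f_t(0)\|=O(\sqrt n)$.

The next property is used only for the exact divergence. Where $D_\sigma$ is not differentiable, its divergence may be assigned any value in $[-Ln,Ln]$, measurably.

**Definition 2.** Let $\operatorname{osc}_\rho(x)$ be the supremum minus the infimum of $\operatorname{div}D_\tau(x')/n$ over $|\tau-\sigma|<\rho$ and $\|x'-x\|<\rho\sqrt n$. The divergence is *stable at $\sigma$* if

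$$
\lim_{\rho\to0}\limsup_{n\to\infty}\mathbb E\operatorname{osc}_\rho(x_o+\sigma\epsilon)=0.
$$

**Example 1.** Stability holds if $\operatorname{div}D_\sigma(x)/n$ is uniformly continuous in $(\sigma,x/\sqrt n)$ on bounded sets, uniformly in $n$. For denoisers prescribed in advance, this includes the pseudo-Lipschitz divergences of [2].

**Example 2.** For soft-thresholding at $\lambda\sigma$, the divergence counts the coordinates whose magnitude exceeds the threshold. A displacement of norm $\rho\sqrt n$ moves at most $\rho n$ coordinates by more than $\sqrt\rho$. Thus $\operatorname{osc}_\rho(x)$ is at most $2\rho$ plus the fraction of $i$ with $\big||x_i|-\lambda\sigma\big|\le\sqrt\rho+\lambda\rho$. Stability follows whenever $\sigma$ is bounded away from zero.

### C. State evolution

**Theorem 1.** *Assume (A1)–(A3). Suppose that each $\hat b_t$, $t<T$, is one of the following.*

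*(a) Any estimate with $\hat\sigma_t(\hat b_t-b_t)\to0$ in probability, for instance $b_t$ itself.*

*(b) The exact value $\operatorname{div}D_{\hat\sigma_t}(r^t)/m$, where the divergence is stable at $\sigma_t$.*

*(c) The Monte Carlo estimate of [20], [1],*

$$
\hat b_t=\frac{\langle\eta,\ D_{\hat\sigma_t}(r^t+\Delta_t\eta)-D_{\hat\sigma_t}(r^t)\rangle}{m\Delta_t},
$$

*with a fresh $\eta\sim N(0,I)$ and a deterministic step $\Delta_t$ that tends to zero slowly enough as $n\to\infty$. The admissible rate may depend on the earlier steps.*

*Then for every $t\le T$ the effective noise $r^t-x_o$ is $\sigma_t$-white, and in probability*

$$
\hat\sigma_t-\sigma_t\to0,\qquad \frac1n\|x^t-x_o\|^2-\theta_t\to0 .
$$

The substance of the theorem is the following statement about (3).

**Proposition 1.** *Under (A1) and (A2), for every $t\le T$ the vector $v^t$ is $\sigma_t$-white and $\|z^t\|\approx\sigma_t\sqrt m$.*

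### D. Analysis for Gaussian matrices

In this subsection $\mathbf A$ has i.i.d. $N(0,1/m)$ entries, and $k=T+1$. The first lemma describes $\mathbf A$ on the directions that the algorithm visits.

**Lemma 1.** *Let $e^0,\dots,e^T\in\mathbb R^N$, where each $e^t$ is a measurable function of $\mathbf A^*\mathbf Ae^0,\dots,\mathbf A^*\mathbf Ae^{t-1}$. On an enlarged probability space there are matrices $\mathbf U,\mathbf Q,\mathbf H$, each with $k$ columns, such that:*

- *$\mathbf U$ and $\mathbf Q$ have orthonormal columns, and their ranges contain all the $e^t$ and all the $\mathbf Ae^t$, respectively;*
- *$\mathbf H$ has i.i.d. $N(0,1/m)$ entries;*
- *$\|\mathbf A^*\mathbf Q-\mathbf U-\mathbf H\|\to0$ in probability.*

*Proof.* We construct the columns $u_t,q_t,h_t$ in order, revealing one column and one row of $\mathbf A$ at each step. Let $\mathcal U_t$ and $\mathcal Q_t$ be the orthogonal complements of $\{u_s\}_{s<t}$ and $\{q_s\}_{s<t}$, and write

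$$
\mathbf A=\sum_{s<t}q_s(\mathbf A^*q_s)^*+\mathbf A_t .
$$

We maintain three properties before step $t$. The vectors in the sum have been revealed. The vectors $e^s$, $s<t$, are orthogonal to $\mathcal U_t$. Given everything revealed, $\mathbf A_t$ vanishes on $\mathcal U_t^\perp$ and maps $\mathcal U_t$ to $\mathcal Q_t$, with i.i.d. $N(0,1/m)$ entries in orthonormal bases.

For $s<t$ we have $\mathbf A_te^s=0$, so the revealed vectors determine $\mathbf A^*\mathbf Ae^s$. They therefore determine $e^t$. Choose a unit vector $u_t\in\mathcal U_t$ with $e^t\in\operatorname{span}(u_0,\dots,u_t)$. If $e^t$ already lies in the earlier span, any fixed measurable choice will do.

Reveal the column $\mathbf A_tu_t$ and write it as $\chi_tq_t$, with $\chi_t>0$ and $\|q_t\|=1$. Then $m\chi_t^2$ is chi-squared with $m-t$ degrees of freedom. The restriction of $\mathbf A_t$ to $\mathcal U_{t+1}$ is independent of this column. Reveal its row $g_t$ in the direction $q_t$, which is an $N(0,I/m)$ vector in $\mathcal U_{t+1}$. Its other rows are independent of $g_t$ and form $\mathbf A_{t+1}$. Hence the three properties persist, with

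$$
\mathbf A^*q_t=\chi_tu_t+g_t .
$$

Obtain $h_t$ by adding to $g_t$ a fresh $N(0,I/m)$ vector in $\operatorname{span}(u_0,\dots,u_t)$. Given the earlier steps, $h_t$ is $N(0,I_N/m)$, so the $h_t$ are i.i.d. Finally, $\chi_t\to1$ in probability and $\mathbb E\|h_t-g_t\|^2=(t+1)/m$. Since $\mathbf A_ke^t=0$, each $\mathbf Ae^t$ lies in the range of $\mathbf Q$. ∎

The second lemma says that a bounded number of coefficients may be treated as deterministic.

**Lemma 2.** *Let $\mathbf H$ be an $N\times k$ matrix with i.i.d. $N(0,1/m)$ entries. Let $a\in\mathbb R^k$ be a random vector, depending on $\mathbf H$ in any way, with $\|a\|\approx\sigma_t\sqrt m$. Then $\mathbf Ha$ is $\sigma_t$-white and*

$$
\mathbf H^*f_t(\mathbf Ha)\approx b_ta .
$$

*Proof.* First let $a$ be deterministic with norm $\sigma_t\sqrt m$. Then $\mathbf Ha$ has the law of $\sigma_t\epsilon$, which is white by Poincaré's inequality. Stein's identity in the column $h_s$ gives $\mathbb E\langle h_s,f_t(\mathbf Ha)\rangle=b_ta_s$. The gradient of this inner product with respect to the entries of $\mathbf H$ has norm at most $\|f_t(\mathbf Ha)\|+L\|a\|\|h_s\|$, whose second moment is $O(n)$. The entries have variance $1/m$, so the inner product has variance $O(1)$.

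For random $a$, fix a finite $\gamma$-net of the unit sphere of $\mathbb R^k$ and scale it by $\sigma_t\sqrt m$. Both conclusions hold simultaneously at the points of the net. For 1-Lipschitz $\varphi$, the maps $a\mapsto\varphi(\mathbf Ha)$ and $a\mapsto\mathbf H^*f_t(\mathbf Ha)-b_ta$ are $O_P(1)$-Lipschitz, because $\|\mathbf H\|=O_P(1)$. Moving $a$ to the nearest point of the net therefore costs $\gamma\,O_P(\sqrt n)+o_P(\sqrt n)$. Let $\gamma\to0$. ∎

*Proof of Proposition 1 for Gaussian matrices.* In (3), $z^t$ is a fixed linear combination of $\mathbf Ae^0,\dots,\mathbf Ae^t$. Hence Lemma 1 applies, and $z^t=\mathbf Qa^t$ with $a^t=\mathbf Q^*z^t$. All iterates have norm $O_P(\sqrt n)$, so we may replace $\mathbf A^*\mathbf Q$ by $\mathbf U+\mathbf H$ in (3):

$$
a^t\approx-\mathbf U^*e^t-\big(\mathbf H^*e^t-b_{t-1}a^{t-1}\big),\tag{6}
$$

$$
v^t\approx\big(e^t+\mathbf Ua^t\big)+\mathbf Ha^t.\tag{7}
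$$

We show that both brackets are negligible. The induction hypothesis is

$$
\|e^t\|\approx\sigma_t\sqrt m,\qquad \mathbf H^*e^t\approx b_{t-1}a^{t-1}.\tag{8}
$$

It holds at $t=0$ by (4), since $e^0$ is deterministic and $\mathbb E\|\mathbf H^*e^0\|^2=k\sigma_0^2$.

Assume (8). Then (6) gives $a^t\approx-\mathbf U^*e^t$. As $e^t$ lies in the range of $\mathbf U$, it follows that

$$
\mathbf Ua^t\approx-e^t,\qquad \|z^t\|=\|a^t\|\approx\sigma_t\sqrt m .
$$

Now (7) gives $v^t\approx\mathbf Ha^t$. By Lemma 2, $v^t$ is $\sigma_t$-white and

$$
\mathbf H^*e^{t+1}\approx\mathbf H^*f_t(\mathbf Ha^t)\approx b_ta^t .
$$

By (4) and (5), $\|e^{t+1}\|\approx\sigma_{t+1}\sqrt m$. This is (8) at time $t+1$. ∎

**Remark 1.** The proof allows the iterates to be linearly dependent and $\sigma_t$ to vanish. It also shows what the Onsager term does: it cancels $\mathbf H^*e^t$ in (6).

The proof for the other matrices allowed by (A1) is in the Appendix.

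## IV. Estimation of the Onsager Correction Term

We now deduce Theorem 1 from Proposition 1.

### A. Consistent estimates

We show by induction that $\hat e^t\approx e^t$ and $\hat z^t\approx z^t$. Both are equalities at $t=0$. Suppose they hold at time $t$. Then $r^t-x_o\approx v^t_{1:n}$ is $\sigma_t$-white, and $\hat\sigma_t-\sigma_t\to0$. Proposition 1, (4), and (5) give $\|e^t\|\approx\sigma_t\sqrt m$, so

$$
\frac1n\|x^t-x_o\|^2-\theta_t=\delta\Big(\frac{\|\hat e^t\|^2}{m}-\sigma_t^2\Big)\to0 .
$$

These are the conclusions of the theorem at time $t$.

By (A2) and (A3), $\hat e^{t+1}\approx e^{t+1}$. Then $\hat z^{t+1}\approx z^{t+1}$ as soon as $\hat\sigma_t(\hat b_t-b_t)\to0$. This proves case (a). In cases (b) and (c) we have $\hat b_t=O_P(1)$, so it remains to deduce $\sigma_t(\hat b_t-b_t)\to0$ from the conclusions at time $t$. We drop the index $t$.

### B. The exact divergence

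Fix $\rho>0$ and define

$$
\varphi_+(x)=\sup_{x',\ |\tau-\sigma|<\rho}\Big\{\operatorname{div}D_\tau(x')-\frac{2L\sqrt n}{\rho}\|x-x'\|\Big\}.
$$

Define $\varphi_-$ in the same way with an infimum and a plus sign. Both functions are $O(\sqrt n)$-Lipschitz, and $\varphi_-\le\operatorname{div}D_\tau\le\varphi_+$ when $|\tau-\sigma|<\rho$. Since $|\operatorname{div}D_\tau|\le Ln$, only points with $\|x-x'\|<\rho\sqrt n$ matter in the definitions. Hence $\varphi_+-\varphi_-\le n\operatorname{osc}_\rho$.

Whiteness gives $\varphi_\pm(r)=\mathbb E\varphi_\pm(x_o+\sigma\epsilon)+o_P(n)$. Therefore

$$
|\hat b-b|\le\delta^{-1}\mathbb E\operatorname{osc}_\rho(x_o+\sigma\epsilon)+o_P(1).
$$

Letting $\rho\to0$ proves case (b).

The next example shows that stability cannot simply be omitted.

**Example 3.** Take $w=0$, $x_o=(1,\dots,1)$, and independent random signs $\mathbf A_{ij}=\pm1/\sqrt m$. For a constant $c\ge0$, use the $(1+c)$-Lipschitz denoiser

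$$
D(x)_j=x_j+\frac{c\sin(2\pi mx_j)}{2\pi m}.
$$

It differs from the identity by $o(1)$ in norm, so $c$ affects $\theta_2$ only by $o(1)$. For $c=0$, Theorem 1 applies.

The coordinates of $r^0=\mathbf A^*\mathbf Ax_o$ lie in $\mathbb Z/m$. Thus $x^1$ does not depend on $c$, while the exact divergence gives $\hat b_0=(1+c)/\delta$. Compared with $c=0$, the iterate $x^2$ moves by $(c/\delta)\mathbf A^*y+o(1)$. Moreover,

$$
\|\mathbf A^*y\|\ge\langle x_o,\mathbf A^*y\rangle/\sqrt n=\|y\|^2/\sqrt n\approx\sqrt n .
$$

For large $c$, state evolution therefore fails at $t=2$.

### C. Monte Carlo method

Let $\Delta\in(0,1]$ be any deterministic sequence. By (A3), replacing $\hat\sigma$ by $\sigma$ changes $\hat b$ by $o_P(1)/\Delta$. The resulting function of $\eta$ has gradient of norm at most $2L\|\eta\|/m$. Poincaré's inequality and Stein's identity, applied given $r$, yield $\hat b=\phi(r)+o_P(1)/\Delta$, where

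$$
\phi(x)=\frac{\mathbb E\langle\eta,D_\sigma(x+\Delta\eta)\rangle}{m\Delta}=\frac1m\mathbb E\operatorname{div}D_\sigma(x+\Delta\eta).
$$

The first expression shows that $\Delta\cdot\phi$ is $O(n^{-1/2})$-Lipschitz. Put $\beta(s)=\mathbb E\operatorname{div}D_\sigma(x_o+s\epsilon)/m$ and $\tau=(\sigma^2+\Delta^2)^{1/2}$. By whiteness, $\hat b=\beta(\tau)+o_P(1)/\Delta$, while $b=\beta(\sigma)$.

We have $|\beta|\le L/\delta$, and $s\beta(s)=\mathbb E\langle\epsilon,D_\sigma(x_o+s\epsilon)\rangle/m$ is $(L/\delta)$-Lipschitz in $s$. Since $\tau-\sigma\le\Delta$, it follows that

$$
\sigma|\hat b-b|\le 2L\Delta/\delta+o_P(1)/\Delta .
$$

This holds for every sequence $\Delta$, so the convergence in probability of the $o_P(1)$ term is uniform over such choices. The right side therefore tends to zero if $\Delta\to0$ slowly enough. This proves case (c) and completes the deduction of Theorem 1. ∎

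## V. Consequences for the Fixed Points

The recovery bounds and the two numbered theorems of [1] concern the scalar recursion (2), and they follow in a few lines. Write (2) as $\theta_{t+1}=F_{D,x_o}(\theta_t)$ and assume, as in [1], that $F_{D,x_o}$ is non-decreasing. If there are several fixed points, we take the largest. It is

$$
\theta^\infty_{D,x_o}=\sup\{\theta\ge0:\ \theta\le F_{D,x_o}(\theta)\},\tag{9}
$$

where the value $\infty$ is allowed.

*1) Exact recovery and noise sensitivity* [1, Propositions 1 and 2]. Suppose the risk per coordinate of $D_\sigma$ is at most $\kappa\sigma^2+B$, with $\kappa<\delta$. Then $F_{D,x_o}(\theta)\le(\kappa/\delta)\theta+\kappa\sigma_w^2+B$. Hence both $\limsup_t\theta_t$ and $\theta^\infty_{D,x_o}$ are at most $(\kappa\sigma_w^2+B)/(1-\kappa/\delta)$. This bound vanishes when $B=\sigma_w=0$.

*2) Better denoisers* [1, Theorem 1]. Lowering the risk at every noise level shrinks the set in (9), and so cannot raise the fixed point.

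*3) Bayesian and deterministic state evolutions* [1, Theorem 2]. Let $p$ be a prior on a signal class $\mathcal C$, and let $\bar F$ be the map defined by its Bayes risk. For every family $D$ we have $\bar F\le\int F_{D,x}\,dp(x)$. Thus $\theta\le\bar F(\theta)$ implies $\theta\le F_{D,x}(\theta)$ for some $x\in\mathcal C$. By (9), the Bayesian fixed point is at most $\sup_{x\in\mathcal C}\theta^\infty_{D,x}$. This applies in particular to the minimax family.

## VI. Conclusions

For Gaussian matrices, the state evolution of D-AMP follows from Bartlett's decomposition, Stein's identity, and Poincaré's inequality. The simplification depends on the linearity of the residual update, so it does not directly cover iterations that are nonlinear on both sides of the matrix. We have kept the number of iterations fixed and have not sought rates of convergence. Such rates would also give explicit step sizes in Theorem 1(c).

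## Appendix: Proof of Proposition 1 for Sub-Gaussian Matrices

We use two more standard facts.

- If $\varphi$ is 1-Lipschitz, then $\mathbb P(|\varphi(\epsilon)-\mathbb E\varphi(\epsilon)|>u)\le2e^{-u^2/2}$ [18].
- Under (A1), if $S$ is a deterministic set of $o(n)$ columns, then $\|\mathbf A_S^*\mathbf A_S-I\|\to0$ in probability [19, Theorem 4.6.1].

Let $K$ denote any quantity of the form $C(1+\|\mathbf X\|)^C$, where $\mathbf X$ is the matrix in use and $C$ does not depend on $n$. By induction on $t$, the iterates of (3) have norm at most $K\sqrt n$. Likewise, additive errors of norm at most $\gamma$ in its updates change the subsequent iterates by at most $K\gamma$.

Put $M=\log n$, $\mu^0=e^0$, and $\mu^{t+1}=\mathbb Ef_t(\sigma_t\epsilon)$. Let

$$
S=\{j:\ |\mu^t_j|>M\text{ for some }t\le T\}.
$$

This set is deterministic, and $|S|=O(n/M^2)$. We handle the columns in $S$ by a rotation and the others by Lindeberg's method.

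**Step 1: The columns in $S$.** Let $\mathbf G$ be an independent matrix with i.i.d. $N(0,1/m)$ entries, and put $\mathbf B=[\mathbf A_S,\mathbf G_{S^c}]$. We claim that the proposition holds for $\mathbf B$.

In the polar decompositions $\mathbf A_S=\mathbf W_1\mathbf R_1$ and $\mathbf G_S=\mathbf W_2\mathbf R_2$, both $\|\mathbf R_1-I\|$ and $\|\mathbf R_2-I\|$ tend to zero in probability. Choose an orthogonal matrix $\mathbf O$, depending only on $\mathbf A_S$ and $\mathbf G_S$, with $\mathbf O\mathbf W_1=\mathbf W_2$. Then $\mathbf G'=[\mathbf G_S,\mathbf O\mathbf G_{S^c}]$ is Gaussian and $\|\mathbf{OB}-\mathbf G'\|\to0$. By the Gaussian case and the perturbation bound, the proposition holds for $\mathbf{OB}$. The matrices $\mathbf B$ and $\mathbf{OB}$ produce the same $v^t$ and $\|z^t\|$, which proves the claim.

**Step 2: The residuals have small entries.** We show that $\|z^t\|_\infty=O_P(\sqrt{\log n})$ for any matrix satisfying (A1).

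Let $\alpha_i$ be its $i$th row, and let $e^t_{(i)}$ be the iterate of (3) when that row is set to zero. The original iterates, with the entries $z_i^s$ set to zero, satisfy the modified recursion up to the error $\alpha_iz_i^s$ in the update of $v^s$. Hence $\|e^t-e^t_{(i)}\|\le K\sum_{s<t}|z_i^s|$, and

$$
|z_i^t|\le|\langle\alpha_i,e^t_{(i)}\rangle|+K\sum_{s<t}|z_i^s| .
$$

Given the other rows, the inner product is sub-Gaussian with parameter $O(\|e^t_{(i)}\|/\sqrt m)$. Also $\|e^t_{(i)}\|\le K\sqrt n$ for all $i$. A union bound over $i$ and induction on $t$ give the claim.

**Step 3: Clipping and adding noise.** Let $[\,\cdot\,]$ clip each coordinate to $[-M,M]$, and put $\tilde f_t=\mu^{t+1}+[f_t-\mu^{t+1}]$. Gaussian concentration in each coordinate gives

$$
\mathbb E\|(\tilde f_t-f_t)(\sigma_t\epsilon)\|^2=O(ne^{-cM^2})\to0
$$

for some $c>0$. By (5), $\tilde f_t(v)\approx f_t(v)$ for every $\sigma_t$-white $v$.

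With independent standard Gaussian vectors $\xi^t,\zeta^t$ and the initialization of (3), consider

$$
\begin{aligned}
\tilde z^t&=-\mathbf X\tilde e^t+b_{t-1}\tilde z^{t-1}+\xi^t/M,\\
\tilde v^t&=\tilde e^t+\mathbf X^*[\tilde z^t]+\zeta^t/M,\qquad \tilde e^{t+1}=\tilde f_t(\tilde v^t).
\end{aligned}\tag{10}
$$

Run (3) and (10) with the same matrix, either $\mathbf A$ or $\mathbf B$. If one recursion satisfies the conclusions of the proposition, then so does the other. Indeed, suppose $\tilde e^t\approx e^t$ and $\tilde z^{t-1}\approx z^{t-1}$. Then $\tilde z^t\approx z^t$, and Step 2 gives $[\tilde z^t]\approx[z^t]\approx z^t$. Thus $\tilde v^t\approx v^t$. One of these vectors is white, so both are, and $\tilde e^{t+1}\approx e^{t+1}$.

It remains to transfer the conclusions for (10) from $\mathbf B$ to $\mathbf A$. They say that $\mathbb E\psi\to0$ for the functions

$$
\psi=\min\Big\{1,\frac{|\varphi(\tilde v^t)-\mathbb E\varphi(\sigma_t\epsilon)|}{\sqrt n}\Big\}
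\quad\text{and}\quad
\psi=\min\Big\{1,\frac{\big|\|\tilde z^t\|-\sigma_t\sqrt m\big|}{\sqrt n}\Big\},
$$

with $\varphi$ 1-Lipschitz. Fix such a $\psi$, and for deterministic $\mathbf X$ let $\Psi(\mathbf X)=\mathbb E_{\xi,\zeta}\psi$. As a function of the noise, $\psi$ is $(K/\sqrt n)$-Lipschitz. Its standard deviation is therefore at most $K/\sqrt n$.

**Step 4: Derivatives of $\Psi$.** The trajectory $(\tilde z^t,\tilde v^t)_{t\le T}$ has density proportional to

$$
\exp\Big(-\frac12\sum_t\big(\|\xi^t\|^2+\|\zeta^t\|^2\big)\Big),
$$

where the noise is expressed in terms of the trajectory through (10). The normalizing constant does not depend on $\mathbf X$.

Hold the trajectory fixed and add $x$ to $\mathbf X_{ij}$, where $j\notin S$. This adds $Mx\tilde e^t_j$ to $\xi^t_i$, subtracts $Mx[\tilde z^t_i]$ from $\zeta^t_j$, and changes no other noise coordinate. The density is multiplied by $\ell_{ij}(x)=\exp(xY_{ij}-x^2Z_{ij}/2)$, where

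$$
Y_{ij}=M\sum_t\big([\tilde z^t_i]\zeta^t_j-\tilde e^t_j\xi^t_i\big),\qquad
Z_{ij}=M^2\sum_t\big([\tilde z^t_i]^2+(\tilde e^t_j)^2\big).
$$

Since $j\notin S$, we have $|\tilde e^t_j|\le2M$. Hence $Z_{ij}=O(M^4)$ and $|Y_{ij}|\le2M^2\sum_t(|\xi_i^t|+|\zeta_j^t|)$. We may therefore differentiate under the expectation. For $p=3,4$,

$$
\partial_{ij}^p\Psi=\mathbb E\big(\psi\,\ell^{(p)}_{ij}(0)\big),\qquad \big\|\ell^{(p)}_{ij}(0)\big\|_{L^2}=O(M^{2p}).
$$

Because $\mathbb E\ell_{ij}(x)=1$ for all $x$, each $\ell_{ij}^{(p)}(0)$ has mean zero. So we may center $\psi$ in this formula.

If $i\ne i'$ and $j\ne j'$, the two entries affect disjoint noise coordinates. Then $\ell_{ij}(x)\ell_{i'j'}(x')$ is the likelihood ratio for changing both entries, and it also has mean one. Differentiating shows that $\ell_{ij}^{(3)}(0)$ and $\ell_{i'j'}^{(3)}(0)$ are orthogonal.

Put $c_{ij}=\mathbb E\mathbf A_{ij}^3=O(n^{-3/2})$. Only $O(n^3)$ pairs of entries share a row or a column, so $\sum_{i,\,j\notin S}c_{ij}\ell^{(3)}_{ij}(0)$ has $L^2$ norm $O(M^6)$. The Cauchy–Schwarz inequality now gives

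$$
\Big|\sum_{i,\,j\notin S}c_{ij}\,\partial^3_{ij}\Psi\Big|\le\frac{KM^6}{\sqrt n},\qquad
|\partial^4_{ij}\Psi|\le\frac{KM^8}{\sqrt n}.\tag{11}
$$

Here and below, $i$ ranges over all rows and $j$ over the columns outside $S$.

**Step 5: Interpolation.** Let $\mathbf X^s$ agree with $\mathbf A$ on the columns in $S$. Let each other entry independently equal $\mathbf A_{ij}$ with probability $s$ and $\mathbf G_{ij}$ otherwise. Then $\mathbf X^0=\mathbf B$ and $\mathbf X^1=\mathbf A$. Write $\Psi_{ij}(x)$ for the value of $\Psi$ when the $(i,j)$ entry of $\mathbf X^s$ is replaced by $x$. We have

$$
\frac{d}{ds}\mathbb E\Psi(\mathbf X^s)=\sum_{i,\,j\notin S}\mathbb E\big(\Psi_{ij}(\mathbf A_{ij})-\Psi_{ij}(\mathbf G_{ij})\big).
$$

Expand $\Psi_{ij}$ about zero. This function is independent of $\mathbf A_{ij}$ and $\mathbf G_{ij}$, so the terms of order at most two cancel. The cubic term is $c_{ij}\mathbb E\Psi_{ij}'''(0)/6$.

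By (11), the remainder has expectation $O(M^8n^{-5/2})$. Here we use Cauchy–Schwarz, the bound $\mathbb E(\mathbf A_{ij}^8+\mathbf G_{ij}^8)=O(n^{-4})$, and the fact that all intermediate matrices have norm at most $2\|\mathbf X^s\|+|\mathbf A_{ij}|+|\mathbf G_{ij}|$, which has bounded moments. By the same fourth derivative bound, replacing $\Psi_{ij}'''(0)$ by $\partial_{ij}^3\Psi(\mathbf X^s)$ in the cubic term costs another $O(M^8n^{-5/2})$.

Summing over the $O(n^2)$ entries and using the first bound in (11), we obtain

$$
\Big|\frac{d}{ds}\mathbb E\Psi(\mathbf X^s)\Big|=O\Big(\frac{M^8}{\sqrt n}\Big)
$$

uniformly in $s$. Thus $\mathbb E\Psi(\mathbf A)-\mathbb E\Psi(\mathbf B)\to0$. Steps 1 and 3 give $\mathbb E\Psi(\mathbf B)\to0$, so $\mathbb E\Psi(\mathbf A)\to0$. By Step 3, the proposition holds for $\mathbf A$. ∎

## References

[1] C. A. Metzler, A. Maleki, and R. G. Baraniuk, "From denoising to compressed sensing," arXiv:1406.4175, 2014.

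[2] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," arXiv:1708.03950, 2017.

[3] D. L. Donoho, A. Maleki, and A. Montanari, "Message passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, 2009.

[4] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[5] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, 2014.

[6] G. Reeves, "Dimension-free bounds for generalized first-order methods via Gaussian coupling," arXiv:2508.10782, 2025.

[7] G. Li and Y. Wei, "A non-asymptotic framework for approximate message passing in spiked models," arXiv:2208.03313, 2022.

[8] G. Li and Y. Wei, "A non-asymptotic distributional theory of approximate message passing for sparse and robust regression," arXiv:2401.03923, 2024.

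[9] Y. M. Lu, "Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles," *IEEE Trans. Inf. Theory*, 2021.

[10] M. S. Bartlett, "On the theory of statistical regression," *Proc. Roy. Soc. Edinburgh*, 1933.

[11] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," arXiv:1911.02212, 2019.

[12] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, and C. Musco, "Fixed-sparsity matrix approximation from matrix-vector products," arXiv:2402.09379, 2024.

[13] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, 2015.

[14] W.-K. Chen and W.-K. Lam, "Universality of approximate message passing algorithms," *Electron. J. Probab.*, 2021.

[15] M. Lovig, T. Wang, and Z. Fan, "On universality of non-separable approximate message passing algorithms," arXiv:2506.23010, 2025.

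[16] A. Dembo, E. Lubetzky, and O. Zeitouni, "Universality for Langevin-like spin glass dynamics," arXiv:1911.08001, 2019.

[17] Z. Bao, Q. Han, and X. Xu, "A leave-one-out approach to approximate message passing," arXiv preprint, 2023.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] S. Ramani, T. Blu, and M. Unser, "Monte-Carlo SURE: A black-box optimization of regularization parameters for general denoising algorithms," *IEEE Trans. Image Process.*, 2008.
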